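\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\tx}{\tilde x}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Rational exponents in the group action channel\\ without a bound on the signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
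\maketitle

\begin{abstract}
In the group action channel, a signal is moved by a random element of a compact group, projected, and observed in Gaussian noise of large standard deviation $\sigma$. Abbe, Pereira and Singer gave a lower bound of order $\sigma^{2\bar d}$ on the number $N$ of observations, where $\bar d$ is the number of moments needed to determine the orbit. They also stated that the maximum likelihood estimator (MLE) is consistent when $N\gg\sigma^{2\bar d}$. We show that this statement is false in their model, where the group distribution is unknown and no bound on the signal is given, and we find what replaces it. For a nontrivial finite group and finite $\bar d$, there is a rational $\rho$ such that uniformly valid confidence sets can shrink to the orbit if and only if $N\gg\sigma^\rho$. The MLE is consistent when $N\gg\sigma^\rho\log\sigma$, and its mean square error diverges when $\sigma^{2\bar d}\ll N=\OO(\sigma^\rho)$. For each $\bar d\ge2$, the possible values of $\rho$ are exactly the rationals in $[2\bar d,\,4\lfloor\bar d/2\rfloor+4)$, and all occur for cyclic groups. In a given finite channel, the parameters with $\rho>2\bar d$ form a null set. For the circle group we give an example, with finite $\bar d$ and uniform true distribution, in which the MLE is inconsistent for every polynomial sample size.
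\end{abstract}

\begin{IEEEkeywords}
Multi-reference alignment, moment order cutoff, maximum likelihood, semialgebraic geometry.
\end{IEEEkeywords}

\section{Introduction}

We study the recovery of a signal $x\in\R^L$ from $N$ outputs of the \emph{group action channel}
\begin{equation}\label{eq:model}
Y_j=PG_jx+\sigma Z_j\in\R^K,\qquad j=1,\dots,N.
\end{equation}
The matrix $P\in\R^{K\times L}$, the noise level $\sigma$ and a compact group $\Theta\subset O(L)$ are known. The $Z_j$ are standard Gaussian vectors, the $G_j$ have an unknown distribution $\theta$ on $\Theta$, and all of them are independent. The target is the orbit $\Theta x$.

Our question is which power of $\sigma$ the sample size has to reach as $\sigma\to\infty$. Abbe, Pereira and Singer~\cite{APS} approached it through the \emph{moment order cutoff} $\bar d$, the number of moments of $PGx$ needed to determine the orbit. Their main theorem has two parts: a lower bound of order $\sigma^{2\bar d}$, and the assertion that the maximum likelihood estimator (MLE) is consistent once $N/\sigma^{2\bar d}\to\infty$. Together these say that the exponent is always an even integer.

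The second part is false. Its proof passes from pointwise convergence of the log-likelihood to convergence of the maximizer, and the parameter space is not compact. A large signal can imitate a small one, if the projection hides its large entries under all but a few rare group elements. In the channel of the first example of~\cite{APS} we find a signal with $\bar d=2$ for which the right exponent is $5$. We then determine all that can happen for finite groups. The exponent is rational and lies in an interval fixed by $\bar d$, and every rational in the interval occurs. For the circle group, a finite cutoff gives no polynomial bound for the MLE. These results concern the MLE and procedures that must be valid on the whole parameter space. For finite groups, the gap occurs only at exceptional pairs $(x,\theta)$, and a known bound on $\|x\|$ removes it.

Even exponents have been established in many cases. For multi-reference alignment of a generic signal, the exponent is $6$ under uniform shifts~\cite{BNR,PWBRS} and $4$ under aperiodic shifts~\cite{ABLPSS}. General groups and projections, with $\theta$ known to be uniform, are treated in~\cite{BBKNPW}. The papers~\cite{KB,FLSWX} relate the likelihood at high noise to moment matching. The most general result that we know is due to Balanov, Bendory and Edidin~\cite{BBE}. They allow non-Gaussian models, and prove under a separation condition and regularity assumptions that the MLE attains the even exponent. Their parameter space is compact. Xu, Zhang and Singer~\cite{XZS} show that wrongly assuming a uniform $\theta$ causes bias under projection, and they prove consistency of a joint MLE with a parametrized group distribution.

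Distant components of small weight are a familiar difficulty for unstructured Gaussian mixtures. They make the likelihood ratio statistic diverge~\cite{Hartigan} and the minimax Wasserstein risk infinite~\cite{WY}, and the comparison between Hellinger distance and moment tensors in~\cite{DWYZ} assumes bounded centers. To our knowledge, their effect on the power of $\sigma$ in \eqref{eq:model} has not been identified before.

\section{The Main Results}

The channel and the true pair $(x,\theta)$ are fixed. Limits are taken along sequences with $N\to\infty$ and $\sigma=\sigma_N\to\infty$. A competing pair $(\tx,\tth)$ consists of any $\tx\in\R^L$ and any distribution $\tth$ on $\Theta$. Put
\[
\dist(\tx):=\min_{g\in\Theta}\|g\tx-x\|,\qquad
\A_\epsilon:=\{(\tx,\tth):\dist(\tx)\ge\epsilon\}.
\]
The mean square error (MSE) of an estimator $\widehat X$ is $\E[\dist(\widehat X)^2]$. Tensors carry the Euclidean norm. Positive constants $c,C$, and those implicit in $\OO$ and $\asymp$, may depend on the channel, on $(x,\theta)$ and on $\epsilon$.

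\begin{defn}
Let $M^k_{x,\theta}:=\E[(PGx)^{\otimes k}]$ with $G\sim\theta$, and let $\Delta^k:=M^k_{\tx,\tth}-M^k_{x,\theta}$. The \emph{moment order cutoff} $\bar d$ of $(x,\theta)$ is the least $d$ such that $\Delta^1=0,\dots,\Delta^d=0$ imply $\tx\in\Theta x$. When it is finite, we write
\[
D:=2\lfloor\bar d/2\rfloor+2
\]
for the least even integer greater than $\bar d$.
\end{defn}

This is the cutoff of~\cite{APS}. It records only exact solutions of the moment equations. The next quantity also records approximate ones.

\begin{defn}
A pair $(\tx,\tth)$ is \emph{admissible at level $\sigma$} if $\|Pg\tx\|\le\sigma$ for all $g$ in the support of $\tth$. Let
\[
\Gamma_\sigma(\tx,\tth):=\sum_{k=1}^D\sigma^{-k}\|\Delta^k\|,\qquad
\Psi_\epsilon(\sigma):=\inf\big\{\Gamma_\sigma(\tx,\tth):(\tx,\tth)\in\A_\epsilon\text{ admissible at level }\sigma\big\}.
\]
\end{defn}

Let $f_{x,\theta}$ be the density of one observation, and let
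\[
\LN(\tx,\tth):=\sum_{j=1}^N\log\frac{f_{\tx,\tth}(Y_j)}{f_{x,\theta}(Y_j)}.
\]
By \emph{the MLE} we mean any estimator $\widehat X$ for which $\sup_{\tth}\LN(\widehat X,\tth)$ is within $1$ of the supremum of $\LN$. Our statements hold for every such choice, including exact maximizers when they exist. We say that the MLE \emph{escapes} if it is not bounded in probability along any subsequence. In that case it is inconsistent and its MSE tends to infinity.

A \emph{confidence set} of level $1-\beta\in(0,1)$ is a data-dependent set $\CC\subset\R^L$ with $\PP_{\tx,\tth}(\tx\in\CC)\ge1-\beta$ for every pair. It \emph{shrinks} if $\sup_{\tx\in\CC}\dist(\tx)\to0$ in probability under $(x,\theta)$. We write $H^2(\tilde f,f)=\int(\tilde f^{1/2}-f^{1/2})^2$ and $\chi^2(\tilde f\|f)=\int(\tilde f-f)^2/f$.

\begin{thm}\label{thm:main}
Let $\Theta$ be finite and nontrivial, and let $\bar d<\infty$. Then $\bar d\ge2$, and there is a rational number $\rho$ with
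\[
2\bar d\le\rho<2D
\]
that has the following properties.
\begin{enumerate}
\item[(a)] For every sufficiently small $\epsilon>0$,
\[
\inf_{\A_\epsilon}H^2(f_{\tx,\tth},f_{x,\theta})\asymp\inf_{\A_\epsilon}\chi^2(f_{\tx,\tth}\|f_{x,\theta})\asymp\Psi_\epsilon(\sigma)^2\asymp\sigma^{-\rho}.
\]
\item[(b)] Shrinking confidence sets of a given level exist if and only if $N/\sigma^\rho\to\infty$.
\item[(c)] If $N/(\sigma^\rho\log\sigma)\to\infty$, then the MLE satisfies $\dist(\widehat X)\to0$ in probability.
\item[(d)] If $N/\sigma^{2\bar d}\to\infty$ and $N=\OO(\sigma^\rho)$, then the MLE escapes.
\end{enumerate}
\end{thm}

We call $\rho$ the \emph{exponent} of $(x,\theta)$. It obeys no further restriction.

\begin{thm}\label{thm:all}
Let $d\ge2$ be an integer, and let $\rho$ be a rational number with $2d\le\rho<4\lfloor d/2\rfloor+4$. There are a cyclic group of permutation matrices, a matrix $P$ and a pair $(x,\theta)$ with cutoff $d$ and exponent $\rho$.
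\end{thm}

The two theorems give the correct form of the consistency statement in~\cite{APS}.

\begin{corollary}
The exponents that occur for nontrivial finite groups are exactly the rationals $\rho\ge4$. For such a group and finite $\bar d$, the MLE is consistent if $N\ge\sigma^{2\bar d+2}$ with $\bar d$ odd, or if $N\ge\sigma^{2\bar d+4}$ with $\bar d$ even. For no $\bar d\ge2$ can this power be replaced by a smaller one that depends only on $\bar d$.
\end{corollary}

We have not determined how far the factor $\log\sigma$ in (c) can be reduced. The finiteness of $\Theta$ cannot be dropped.

\begin{thm}\label{thm:circle}
There are a channel with $\Theta\cong SO(2)$, $L=6$ and $K=2$, and a pair $(x,\theta)$ with $\theta$ uniform and $\bar d\le12$, such that the MLE escapes whenever $\log N=\OO(\log\sigma)$. Moreover, for all $N$ and $\sigma$, every confidence set of level $1-\beta$ is unbounded with probability at least $1-\beta$ under $(x,\theta)$.
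\end{thm}

In all our examples $P$ is surjective. Replacing it by $(PP^T)^{-1/2}P$, which has orthonormal rows, changes the norms of vectors and moment tensors by bounded factors and does not affect the conclusions.

\subsection{Taking the limit $\|\tx\|\to\infty$}

Here is the mechanism, informally. A component at distance $T$ with weight $T^{-\bar d}$ contributes a constant to the moment of order $\bar d$, and little to lower moments. Such components may solve the first $\bar d$ moment equations up to an error $T^{-a}$, although no finite $T$ solves them exactly. The cost is a moment of order $D$ and size $T^{D-\bar d}$. The exponent comes from minimizing
\[
\sigma^{-\bar d}\,T^{-a}+\sigma^{-D}\,T^{D-\bar d}
\]
over $T$. As $a$ runs from $0$ to $\infty$, it runs from $2\bar d$ to $2D$.

\subsection{Prior Knowledge}

Let $\Theta$ be finite, and suppose that a bound $\|x\|\le B$ is known. By Lemma~\ref{lem:compact} below, the pairs in $\A_\epsilon$ with $\|\tx\|\le B$ have $\Gamma_\sigma\ge c\sigma^{-\bar d}$. The proof of Theorem~\ref{thm:main}(b) then gives confidence sets for the restricted model that shrink when $N/\sigma^{2\bar d}\to\infty$. In two cases no such knowledge is needed.

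\begin{prop}\label{prop:generic}
In Theorem~\ref{thm:main}, $\rho=2\bar d$ if $P$ is injective. For any $P$, the pairs $(x,\theta)$ with $\bar d<\infty$ and $\rho>2\bar d$ form a Lebesgue null subset of the product of $\R^L$ and the probability simplex.
\end{prop}

\subsection{Examples}

\textit{1) Exponent five.} We use the channel of the first example in~\cite{APS}, without the prior knowledge assumed there. The group is generated by $R(a,b,c)=(b,c,a)$, and $P(a,b,c)=(a,b)$. For $\tx=(a,b,c)$, the vector $U=P\tilde G\tx$ takes the values $u_0=(a,b)$, $u_1=(b,c)$, $u_2=(c,a)$ with probabilities $\tth_0,\tth_1,\tth_2$. Let
\[
x=(0,1,2),\qquad\theta=(\tfrac6{10},\tfrac3{10},\tfrac1{10}).
\]
The true mean is $m=(\frac12,\frac65)$ and the true covariance is $\Sigma=\mathrm{diag}(\frac9{20},\frac9{25})$. We claim that $\bar d=2$ and $\rho=5$.

Suppose that $(\tx,\tth)$ has this mean and covariance. The $3\times3$ matrix with rows $\tth_i^{1/2}\,(1,\Sigma^{-1/2}(u_i-m))$ has orthonormal columns, hence orthonormal rows. So every $\tth_i$ is positive, and $(u_i-m)^T\Sigma^{-1}(u_j-m)=-1$ for $i\ne j$. These are the equation
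\[
4ab+5bc=2a+8b+6c-10
\]
and its cyclic permutations. Solving linearly for the three products gives $27ab=16a+34b-2c-30$ and its cyclic permutations. With $J=27b^2-50b+20$, the equations for $ab$ and $bc$ imply
\[
Ja=2(b-1)(17b-20),\qquad Jc=2(b-2)(8b-5).
\]
Multiplying the equation for $ca$ by $J^2$ and substituting, we obtain
\[
162\,b(b-1)(b-2)(9b^2-16b+10)=0.
\]
The quadratic factor has no real root, and $b=0,1,2$ give the three shifts of $x$. Hence $\bar d=2$ and $D=4$.

Now take $c=\sqrt\sigma$, $\tth_1=9/(25c^2)$ and $\tth_2=9/(20c^2)$, and solve the linear equations $\Delta^1=0$ for $a$ and $b$. Then $(a,b)=m+\OO(1/c)$, so $\Delta^2=\OO(1/c)$, $\Delta^3=\OO(c)$ and $\Delta^4=\OO(c^2)$. Therefore $\Psi_\epsilon(\sigma)=\OO(\sigma^{-5/2})$.

Conversely, suppose that some sequence in $\A_\epsilon$ has $\Gamma_\sigma=o(\sigma^{-5/2})$. Then $\Delta^1,\Delta^2\to0$, and $\|\tx\|\to\infty$ by Lemma~\ref{lem:compact}. After a shift we may assume $\tth_0\ge\frac13$. The second moments are bounded, so $a$ and $b$ are bounded, $|c|\to\infty$, and $\tth_1,\tth_2=\OO(c^{-2})$. The means and variances then give $(a,b)\to m$, $\tth_1c^2\to\frac9{25}$ and $\tth_2c^2\to\frac9{20}$. The covariance of the two coordinates of $U$ is
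\[
\tth_0\tth_1(b-a)(c-b)+\tth_1\tth_2(c-b)(a-c)+\tth_2\tth_0(a-c)(b-a)
=\frac{\frac7{10}\left(\frac9{25}-\frac9{20}\right)+o(1)}{c},
\]
while its true value is $0$. The third moment of the first coordinate is $(\frac9{20}+o(1))c$. So $\Gamma_\sigma$ is at least a constant times $\sigma^{-2}/|c|+\sigma^{-3}|c|\ge2\sigma^{-5/2}$, a contradiction. Thus $\rho=5$, and the MSE of the MLE diverges whenever $\sigma^4\ll N=\OO(\sigma^5)$.

\smallskip
\textit{2) The circle: proof of Theorem~\ref{thm:circle}.} On $\mathbb{C}^3=\R^6$ let
\[
g_\phi z=(e^{i\phi}z_1,e^{2i\phi}z_2,e^{3i\phi}z_3),\qquad Pz=(\re z_1,\ \re(z_2+z_3)).
\]
Take $x=(1,1,0)$ and $\phi$ uniform. Then $Pg_\phi x=(\cos\phi,\cos2\phi)$ lies on the parabola $Q(u):=u_2-2u_1^2+1=0$.

Let $(z,\tth)$ have the same first $12$ moments. The mean of $Q^2$ vanishes, so $\tth$ is carried by the zeros of
\[
Q(Pg_\phi z)=1-|z_1|^2+\re\big((z_2-z_1^2)e^{2i\phi}\big)+\re\big(z_3e^{3i\phi}\big).
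\]
If this trigonometric polynomial is not identically zero, it has at most six zeros. Then some nonzero polynomial of degree at most six in $u_1$ has mean square zero, which is impossible for $u_1=\cos\phi$. Hence $|z_1|=1$, $z_2=z_1^2$ and $z_3=0$. That is, $z\in\Theta x$, and so $\bar d\le12$.

For $T>0$ put $b_T=\frac45(1-T^2)$ and $x_T=(-iT,\,-1-b_T,\,b_T)$. A Taylor expansion shows that
\[
Pg_{a/T}\,x_T\to(a,\,2a^2-1)\qquad\text{as }T\to\infty,
\]
uniformly for bounded $a$. So the signals $x_T$, with suitable group distributions, approximate every compactly supported law on the parabola.

First approximate the true law, with $N$ and $\sigma$ fixed. The laws of the sample converge in total variation, so $\liminf_T\PP_{x,\theta}(x_T\in\CC)\ge1-\beta$. With at least this probability, $\CC$ contains $x_T$ for infinitely many integers $T$. This last step is the argument of Gleser and Hwang~\cite{GH}.

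Next let $\eta=N^{-1/2}$, and fix an even $k$ with $\eta\sigma^k\to\infty$. Give weight $1-\eta$ to the true law, and weight $\eta$ to a point of the parabola of norm $\sigma$. For $T=T_N$ large enough, the approximating pair has all its centers in the ball of radius $2\sigma$, and $\sigma^{-j}\|\Delta^j\|=(1+o(1))\eta$ for $1\le j\le k$. Lemma~\ref{lem:escape}, with $k$ in place of $D$, shows that the MLE escapes.\hfill$\square$

\section{Proof Techniques}

Section~\ref{sec:exponent} shows that $\Psi_\epsilon$ decays like a rational power of $\sigma$. Section~\ref{sec:div} compares $\Psi_\epsilon$ with statistical divergences, uniformly over signals of any size. Section~\ref{sec:escape} contains the lower bound for the MLE, and Section~\ref{sec:final} completes the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:generic}. Section~\ref{sec:construct} proves Theorem~\ref{thm:all}.

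From here on the observations are divided by $\sigma$, which changes neither the divergences nor $\LN$. Let $\varphi$ be the standard Gaussian density on $\R^K$. Let $\mu$ and $\nu$ be the laws of $PGx/\sigma$ and $P\tilde G\tx/\sigma$, where $\tilde G\sim\tth$. The two densities become $f=\mu*\varphi$ and $\tilde f=\nu*\varphi$. We put
\[
e_k:=\Big\|\int a^{\otimes k}\,d(\nu-\mu)\Big\|=\sigma^{-k}\|\Delta^k\|.
\]
Since $D$ is even, $\|a\|^D$ is a polynomial, and therefore
\begin{equation}\label{eq:even}
\int\|a\|^D\,d\nu\le C(e_D+\sigma^{-D}).
\end{equation}

We use three standard facts from real algebraic geometry~\cite{BCR,vdD}.
\begin{enumerate}
\item[(S1)] A set defined from polynomial inequalities by Boolean operations and quantifiers is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A semialgebraic function of $s\in(s_0,\infty)$ is continuous for large $s$. It is either eventually zero, or asymptotic to $bs^\gamma$ with $b\ne0$ and $\gamma$ rational.
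\item[(S3)] The discontinuities of a semialgebraic function on a nonempty semialgebraic set $S$ lie in an algebraic set of dimension less than $\dim S$.
\end{enumerate}
The use of (S1) and (S2) to obtain rational growth rates at infinity is classical; see~\cite{Gorin}.

\subsection{The exponent}\label{sec:exponent}

In this subsection the assumptions of Theorem~\ref{thm:main} are in force.

\begin{lem}\label{lem:compact}
There is no sequence in $\A_\epsilon$ along which $\Delta^D$ is bounded and $\Delta^k\to0$ for all $k\le\bar d$.
\end{lem}

\begin{proof}
Let $(x_n,\theta_n)$ be such a sequence. Pass to a subsequence on which $\theta_n\to\theta'$, the vectors $Pgx_n$ converge for $g$ in a set $S\subset\Theta$, and $\|Pgx_n\|\to\infty$ for $g\notin S$. By \eqref{eq:even}, $\theta_n(g)\|Pgx_n\|^D$ is bounded. Hence $\theta_n(g)\|Pgx_n\|^k\to0$ for $g\notin S$ and $0\le k<D$. In particular $\theta'$ is carried by $S$.

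The linear map $Tv=(Pgv)_{g\in S}$ has closed range, so $Tx_n\to Tx'$ for some $x'$. For each $v\in\ker T$, the pair $(x'+v,\theta')$ has the same first $\bar d$ moments as $(x,\theta)$. Thus $x'+\ker T\subset\Theta x$. The orbit is bounded, so $T$ is injective and $x_n\to x'\in\Theta x$. This contradicts $\dist(x_n)\ge\epsilon$.
\end{proof}

\begin{lem}\label{lem:rho}
We have $\bar d\ge2$. There is a rational $\rho\in[2\bar d,2D)$ such that $\Psi_\epsilon(\sigma)\asymp\sigma^{-\rho/2}$ for every sufficiently small $\epsilon$.
\end{lem}

\begin{proof}
Let $\Pi\neq I$ be the average of the elements of $\Theta$, and let $x'=\E[Gx]$. Choose $v\ne0$ in $\ker\Pi$, taking $v=x'-\Pi x'$ if this vector is nonzero. For $t\ge1$ put $\tx=\Pi x'+tv$. Then $x'$ lies on the segment from $\Pi\tx$ to $\tx$. So $\Delta^1=0$ for a suitable mixture $\tth$ of the uniform distribution and the point mass at $I$. Since $t$ is arbitrary, $\bar d\ge2$.

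By minimality of $\bar d$, some pair with $\dist(\tx)=\epsilon_0>0$ matches the first $\bar d-1$ moments. Hence $\Psi_\epsilon\le\Psi_{\epsilon_0}=\OO(\sigma^{-\bar d})$ for $\epsilon\le\epsilon_0$. The signals in $\A_\epsilon\setminus\A_{\epsilon_0}$ are bounded, so Lemma~\ref{lem:compact} gives $\Gamma_\sigma\ge c\sigma^{-\bar d}$ on that set. It follows that $\Psi_\epsilon\asymp\Psi_{\epsilon_0}$.

If $\sigma^D\Psi_{\epsilon_0}(\sigma)$ were bounded along a sequence, there would be pairs in $\A_{\epsilon_0}$ with $\|\Delta^k\|=\OO(\sigma^{k-D})$ for all $k\le D$. Lemma~\ref{lem:compact} excludes this, so $\sigma^D\Psi_{\epsilon_0}(\sigma)\to\infty$. The function $\Psi_{\epsilon_0}$ is semialgebraic by (S1), and (S2) completes the proof.
\end{proof}

\subsection{Divergences and moment tensors for signals of any size}\label{sec:div}

The upper bound is the usual Taylor expansion, as in~\cite{APS,BNR}, with the remainder controlled by \eqref{eq:even}. It holds for every compact $\Theta$, with any even integer $D\ge2$ in the definition of $\Gamma_\sigma$.

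\begin{lem}\label{lem:upper}
If $\nu$ is carried by the ball of radius $2$ and $\sigma$ is large, then
\[
|\tilde f(y)/f(y)-1|\le C(\Gamma_\sigma+\sigma^{-D})\,e^{4\|y\|}.
\]
Consequently $\chi^2(\tilde f\|f)\le C(\Gamma_\sigma+\sigma^{-D})^2$.
\end{lem}

\begin{proof}
Expand $\varphi(y-a)/\varphi(y)=e^{\langle a,y\rangle-\|a\|^2/2}$ in $a$ to order $D-1$. The coefficients are at most $Ce^{3\|y\|}$ in absolute value, and for $\|a\|\le2$ the remainder is at most $C\|a\|^De^{3\|y\|}$. Integrate against $\nu-\mu$, and use \eqref{eq:even} and $\varphi(y)/f(y)\le Ce^{\|y\|}$.
\end{proof}

A matching lower bound cannot hold for each pair, because a very distant component changes the moments much more than the density. We remove such components instead. This keeps us inside the model, since the group distribution is free. Let $\hat\mu$ and $\hat\nu$ be the characteristic functions, let $\mathbb B$ be the unit ball of $\R^K$, and put
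\[
\delta(\tx,\tth):=\|\hat\nu-\hat\mu\|_{L^2(\mathbb B)}.
\]

\begin{lem}\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:main}, for small $\epsilon$ and large $\sigma$, every pair in $\A_\epsilon$ satisfies
\[
c\,\Psi_\epsilon(\sigma)\le\delta(\tx,\tth)\le C\,H(\tilde f,f).
\]
\end{lem}

\begin{proof}
The second inequality follows from $|\hat\nu(\omega)-\hat\mu(\omega)|\le e^{\|\omega\|^2/2}\|\tilde f-f\|_1$ and $\|\tilde f-f\|_1\le2H(\tilde f,f)$.

For the first, let $\zeta$ be the characteristic function of a smooth symmetric probability density carried by the ball of radius $1/D$. Put $\psi=(1-\zeta)^{D/2}$, so that $\psi(a)\asymp\min(1,\|a\|^D)$. For a multi-index $\alpha$ with $|\alpha|\le D$, let $F_\alpha(a)=a^\alpha(1-\psi(a))$. Since $1-\psi$ is a polynomial in $\zeta$ of degree $D/2$ without constant term, $F_\alpha$ is the Fourier transform of a smooth function carried by $\mathbb B$. So $F_\alpha$ is bounded, and Cauchy--Schwarz gives $|\int F_\alpha\,d(\nu-\mu)|\le C\delta$.

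Write $\delta'=\delta+\sigma^{-D}$. We have $\int\psi\,d\mu=\OO(\sigma^{-D})$, so the case $\alpha=0$ gives $\int\psi\,d\nu\le C\delta'$. Also $|F_\alpha(a)-a^\alpha1_{\mathbb B}(a)|\le C\psi(a)$ for all $a$. Therefore
\[
\Big|\int_{\mathbb B}a^\alpha\,d\nu-\int a^\alpha\,d\mu\Big|\le C\delta',\qquad0\le|\alpha|\le D.
\]
If $\delta'$ is below a small constant, condition $\tth$ on $\{g:\|Pg\tx\|\le\sigma\}$ and keep $\tx$. The new pair is admissible, lies in $\A_\epsilon$, and has $\Gamma_\sigma\le C\delta'$. So $\Psi_\epsilon\le C\delta'$. For larger $\delta'$ this inequality is trivial. Finally $\sigma^{-D}=o(\Psi_\epsilon)$ by Lemma~\ref{lem:rho}.
\end{proof}

\subsection{A lower bound for the MLE}\label{sec:escape}

A distant pair that is hard to tell from the truth need not be selected by the MLE, since other pairs may fit better. The next lemma shows that it beats all bounded signals, with positive probability, if it can fit the noise in a moment that they cannot reach.

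\begin{lem}\label{lem:escape}
Let $\Theta$ be compact and $\eta=N^{-1/2}$. Let $D$ be any even integer, and let $1\le k\le D$ satisfy $\eta\sigma^k\to\infty$. Suppose that for each large $N$ there is a pair with $\nu$ carried by the ball of radius $2$, with $\Gamma_\sigma=\OO(\eta)$, and with $e_k\ge c\eta$. Then the MLE escapes.
\end{lem}

\begin{proof}
Note that $N=o(\sigma^{2D})$. We work on the event $\max_j\|Y_j\|\le3\sqrt{\log N}$, whose probability tends to one. Let $\mathrm{He}_\alpha$ be the Hermite polynomials, orthonormal for $\varphi$, so that
\[
\varphi(y-a)=\varphi(y)\sum_\alpha a^\alpha\,\mathrm{He}_\alpha(y)/\sqrt{\alpha!}.
\]
Let $h$ be the vector with entries $h_\alpha=\mathrm{He}_\alpha\,\varphi/f$ for $1\le|\alpha|\le2D$. Under $f$ it has mean zero, its covariance tends to the identity, and its moments of each order are bounded. In particular $N^{-1}\sum_jh(Y_j)h(Y_j)^T\succeq I/2$ with probability tending to one. Put $S=\eta\sum_jh(Y_j)$, and let $S_<$ be its part with $|\alpha|<k$.

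\emph{Bounded signals.} Fix $B$. Consider any pair $(x',\theta')$ with $\|x'\|\le B$, with law $\nu'$ and density $f'$. Let $b_\alpha=\int a^\alpha\,d(\nu'-\mu)/\sqrt{\alpha!}=\OO(\sigma^{-|\alpha|})$. Uniformly over these pairs and over the sample points, $w'=f'/f-1$ is $o(1)$, and Taylor's formula gives
\[
w'=\langle b,h\rangle+\OO\big((\sqrt{\log N}/\sigma)^{2D+1}\big)=\langle b,h\rangle+o(1/N).
\]
Since $\log(1+w')\le w'-w'^2/4$ for $|w'|\le\frac12$, with probability tending to one we have
\[
\LN(x',\theta')\le\sqrt N\langle b,S\rangle-\tfrac N8\|b\|^2+o(1).
\]
For $|\alpha|\ge k$ we have $\sqrt N\,b_\alpha\to0$ uniformly. Maximizing over the other entries of $b$ yields
\begin{equation}\label{eq:bounded}
\sup_{\|x'\|\le B,\ \theta'}\LN(x',\theta')\le2\|S_<\|^2+o_P(1).
\end{equation}

\emph{The given pair.} Let $w=\tilde f/f-1$. By Lemma~\ref{lem:upper}, $|w(y)|\le C\eta e^{4\|y\|}$. So $\max_j|w(Y_j)|\to0$, and $w(Y_1)/\eta$ is centered with bounded moments of each order. Put $W=\sum_jw(Y_j)$ and $v_N=N\E[w(Y_1)^2]=\OO(1)$. From $\log(1+w)\ge w-w^2$ for $|w|\le\frac12$ we get
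\begin{equation}\label{eq:far}
\LN(\tx,\tth)\ge W-v_N-o_P(1).
\end{equation}
By dominated convergence,
\[
\E[WS_\alpha]=\eta^{-1}\!\int w\,\mathrm{He}_\alpha\,\varphi
=\eta^{-1}\!\int w\,\mathrm{He}_\alpha\,f+o(1)
=\frac{\int a^\alpha\,d(\nu-\mu)}{\eta\sqrt{\alpha!}}+o(1).
\]

\emph{Comparison.} Every subsequence has a further subsequence on which the covariance of $(W,S)$ converges. There $v_N\to v$ for some $v$, and $(W,S)$ has a Gaussian limit by Lyapunov's theorem. Since $e_k\ge c\eta$, the limit of $W$ is correlated with that of some $S_\alpha$ with $|\alpha|=k$, which is independent of the limit of $S_<$. The limit of $(W,S_<)$ is therefore nondegenerate. So the probability of $W-v>2\|S_<\|^2+2$ tends to a number $p_0>0$, which does not depend on $B$. By \eqref{eq:bounded} and \eqref{eq:far}, $\liminf\PP(\|\widehat X\|>B)\ge p_0$ along this subsequence, for every $B$.
\end{proof}

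To find such pairs, we follow the near-minimizers in $\Psi_\epsilon(s)$ as $s$ increases from $\sigma$, and discard components as they leave the ball.

\begin{lem}\label{lem:path}
Under the assumptions of Theorem~\ref{thm:main}(d), every subsequence has a further subsequence that satisfies the hypotheses of Lemma~\ref{lem:escape}.
\end{lem}

\begin{proof}
The assumptions say that $\eta\sigma^{\bar d}\to0$ and $\eta\ge c\sigma^{-\rho/2}$. Pass to a subsequence on which, for some $k_0$, the quantity $\eta\sigma^k$ is bounded for $k\le k_0$ and tends to infinity for $k>k_0$. Then $\bar d\le k_0\le\rho/2<D$.

Fix a small $\epsilon$. By (S1), there is a semialgebraic curve $(x_s,\theta_s)\in\A_\epsilon$, admissible at level $s$, with $\Gamma_s(x_s,\theta_s)\le2\Psi_\epsilon(s)$. Its moment differences satisfy
\begin{equation}\label{eq:curve}
\|\Delta^k_s\|\le Cs^{k-\rho/2},\qquad1\le k\le D.
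\end{equation}
By (S2), for large $s$ the curve is continuous and the support of $\theta_s$ is constant. We consider only $g$ in this support, and write $a_g(s)=Pgx_s$.

Fix a continuous $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $s\ge\sigma$ and $0\le k\le D$ define
\[
\nu_s=\sum_g\theta_s(g)\,\vartheta\big(\|a_g(s)\|/\sigma\big)\,\delta_{a_g(s)/\sigma},\qquad
e_k(s)=\Big\|\int a^{\otimes k}\,d(\nu_s-\mu)\Big\|,
\]
where $\delta_a$ is the point mass at $a$. The function $V(s)=\max_{k_0<k\le D}e_k(s)$ is continuous. Nothing is discarded at $s=\sigma$, so $V(\sigma)=\OO(\eta)$ by \eqref{eq:curve}. Let $J$ be the closed interval of all $s\ge\sigma$ such that $V<\eta$ on $[\sigma,s)$. Then $V=\OO(\eta)$ on $J$. We claim that, uniformly on $J$,
\begin{equation}\label{eq:low}
e_k(s)=\OO(\eta),\qquad0\le k\le k_0.
\end{equation}

Put $m_{g,k}(s)=\theta_s(g)\|a_g(s)\|^k$. Since $k\le\rho/2$ and $s\ge\sigma$, \eqref{eq:curve} gives
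\[
e_k(s)\le C\sigma^{-\rho/2}+\sigma^{-k}\sum_{g:\,\|a_g(s)\|>\sigma}m_{g,k}(s).
\]
For each $g$ in this sum there is an $s'\in[\sigma,s]$ with $\|a_g(s')\|=\sigma$. By \eqref{eq:even} applied to $\nu_{s'}$,
\[
\theta_{s'}(g)\le C\big(V(s')+\sigma^{-D}\big)=\OO(\eta).
\]
Thus $m_{g,k}(s')=\OO(\eta\sigma^k)=\OO(1)$. The function $m_{g,k}$ does not depend on $N$, and $s'\ge\sigma$. So when $\sigma$ is large, $m_{g,k}$ cannot be a function that tends to infinity. By (S2) it is asymptotic to a positive multiple of a nonpositive power of $s$. Hence $m_{g,k}(s)\le2m_{g,k}(s')=\OO(\eta\sigma^k)$, and \eqref{eq:low} follows.

For $s\in J$, the mass of $\nu_s$ is $1-\OO(\eta)$. Normalizing $\nu_s$ changes each moment of order $1\le k\le D$ by $\OO(\eta(\eta+\sigma^{-1}))=o(\eta)$. It produces the law of a pair in $\A_\epsilon$, with signal $x_s$ and with $\Gamma_\sigma=\OO(\eta)$.

Suppose that $J$ is unbounded for infinitely many $N$. Each $\|a_g(s)\|$ is bounded or tends to infinity, so for these $N$ we can choose $s\in J$ at which all components of the second kind have been discarded. The resulting pairs have bounded $\Delta^D$, and $\|\Delta^k\|=\OO(\eta\sigma^k)\to0$ for $k\le\bar d$. This contradicts Lemma~\ref{lem:compact}. So for large $N$ we have $J=[\sigma,s^*]$ with $V(s^*)\ge\eta$. Take the pair obtained at $s^*$, and pass to a subsequence on which the same $k>k_0$ attains $V(s^*)$.
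\end{proof}

\subsection{Final details of the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:generic}}\label{sec:final}

Take $\rho$ from Lemma~\ref{lem:rho}. Part (a) follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower} and the inequality $H^2\le\chi^2$. Part (d) follows from Lemmas~\ref{lem:escape} and~\ref{lem:path}.

\emph{Part (b).} Suppose that $N=\OO(\sigma^\rho)$ along a subsequence. By (a), there are pairs in $\A_\epsilon$ with $(1+\chi^2(\tilde f\|f))^N\le C$. For any confidence set, Cauchy--Schwarz gives
\[
(1-\beta)^2\le\PP_{\tx,\tth}(\tx\in\CC)^2\le C\,\PP_{x,\theta}(\tx\in\CC),
\]
so $\CC$ does not shrink.

For the converse, let $\Xi(\omega)=e^{\|\omega\|^2/2}N^{-1}\sum_je^{i\langle\omega,Y_j\rangle}$. Under any pair $(\tx,\tth)$ we have $\E\|\Xi-\hat\nu\|^2_{L^2(\mathbb B)}\le e\vol(\mathbb B)/N$. By Markov's inequality,
\[
\CC=\Big\{\tx:\ \|\Xi-\hat\nu\|^2_{L^2(\mathbb B)}\le\frac{e\vol(\mathbb B)}{\beta N}\ \text{ for some }\tth\Big\}
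\]
is a confidence set. Under $(x,\theta)$, the pairs that satisfy this inequality have $\delta(\tx,\tth)=\OO_P(N^{-1/2})$ uniformly. If $N/\sigma^\rho\to\infty$, then by Lemma~\ref{lem:lower}, with probability tending to one, none of them lies in $\A_\epsilon$.

\emph{Part (c).} We use the standard covering argument for Gaussian mixtures with unbounded centers; compare~\cite{Zhang}. With probability tending to one, all observations lie in the ball $N\mathbb B$. Let $\gamma=N^{-2}/\vol(N\mathbb B)$. On this ball, the components with centers outside $2N\mathbb B$ contribute at most $e^{-N^2/2}$ to $\tilde f$. Round the remaining centers and weights to a grid of mesh $c\gamma$, and choose one representative for each outcome. This gives at most $N^C$ densities $f'$ of pairs in $\A_\epsilon$, such that the density of every pair in $\A_\epsilon$ is at most $f'+\gamma$ on $N\mathbb B$ for one of them. By (a),
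\[
\int_{N\mathbb B}\sqrt{f\,(f'+\gamma)}\le1-\tfrac12H^2(f',f)+N^{-1}\le1-c\sigma^{-\rho}+N^{-1}.
\]
Markov's inequality for the square root of the likelihood ratio, with a union bound, gives
\[
\PP\Big(\sup_{\A_\epsilon}\LN\ge-1\Big)\le N^Ce^{2-cN\sigma^{-\rho}}+o(1).
\]
The hypothesis of (c) implies $N\sigma^{-\rho}/\log N\to\infty$, so this tends to zero. Since $\LN(x,\theta)=0$, the MLE is consistent.\hfill$\square$

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
It is enough to show that $\tx$ stays bounded whenever $\Delta^1,\dots,\Delta^{\bar d}\to0$. Lemma~\ref{lem:compact} then gives $\Psi_\epsilon\ge c\sigma^{-\bar d}$. If $P$ is injective, this holds because $\bar d\ge2$ and the trace of $M^2_{\tx,\tth}$ is at least $c\|\tx\|^2$.

For general $P$, fix $d$. Let $\Phi$ be the polynomial map that sends a pair to its first $d$ moments, and let $S$ be its image. On $S$ define the semialgebraic function
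\[
F(m)=\sup\Big\{\frac{\|\tx\|}{1+\|\tx\|}:\Phi(\tx,\tth)=m\Big\}.
\]
By (S3), some polynomial vanishes at all discontinuities of $F$ but not on all of $S$. Its composition with $\Phi$ is a nonzero polynomial, so $F$ is continuous at $\Phi(x,\theta)$ for almost every pair. If such a pair has cutoff $d$, then $F(\Phi(x,\theta))<1$, and continuity gives the required bound on $\tx$. Finally take the union of the null sets over $d$.
\end{proof}

\subsection{A cyclic channel for each exponent}\label{sec:construct}

We now prove Theorem~\ref{thm:all}. Fix $d\ge2$, let $D$ be the least even integer greater than $d$, and put $m=D-d$. For integers $p\ge0$ and $q\ge1$, we construct a channel with cutoff $d$ and exponent
\begin{equation}\label{eq:target}
\rho=2d+\frac{2mp}{p+qm}.
\end{equation}
These numbers are all the rationals in $[2d,2D)$.

\smallskip
\textit{1) A system of equations.} The unknowns are a vector $\xi=(r,t_0,\dots,t_q)\in\R^{q+2}$ and nonnegative \emph{weights} $v_0,\dots,v_q,w_1,\dots,w_p$. We write $w_0$ for $v_0$. The equations are
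\begin{align}
v_jt_j^d&=1&&(0\le j\le q),\label{eq:E1}\\
v_jt_j^{d-1}t_{j-1}-v_0t_0^{d-1}r&=0&&(1\le j\le q),\label{eq:E2}\\
w_jt_0^d-w_{j-1}t_0^{d-1}r&=0&&(1\le j\le p),\label{eq:E3}\\
w_pt_0^{d-1}(t_0-r)&=0.\label{eq:E4}
\end{align}
For $0<r\le1$ consider the values
\begin{equation}\label{eq:sol}
\xi(r)=(r,1,r^{-1},\dots,r^{-q}),\qquad v_j=r^{jd},\qquad w_j=r^j.
\end{equation}
They solve \eqref{eq:E1}--\eqref{eq:E3}, and they make the left side of \eqref{eq:E4} equal to $r^p(1-r)$. The exact solution $r=1$ will be the truth. For $p\ge1$, small $r$ gives approximate solutions of large norm.

\smallskip
\textit{2) The equations as moments.} Let $\mathcal W$ be a direct sum of copies of $\R^d$, one block for each equation $\ell$. For $y\in\mathcal W$, let $\pi_\ell(y)$ be the product of the coordinates in block $\ell$. Each weight $\omega$ appears at most once in equation $\ell$, multiplied by a product of $d$ linear forms in $\xi$; a minus sign is absorbed in one of the forms. Let $B_\omega\xi\in\mathcal W$ list these forms in block $\ell$, with zeros if $\omega$ does not appear. The left side of equation $\ell$ is then $\sum_\omega\omega\,\pi_\ell(B_\omega\xi)$.

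Let $\mathcal S$ be the group of diagonal sign matrices on $\mathcal W$ with an even number of minus signs in each block. It preserves each $\pi_\ell$. With the weights $\omega(r)$ of \eqref{eq:sol}, define the measure
\[
\lambda_r=\frac1{|\mathcal S|}\sum_\omega\sum_{\varsigma\in\mathcal S}\omega(r)\,\delta_{\varsigma B_\omega\xi(r)}.
\]
We have $\|B_{v_j}\xi(r)\|=\OO(r^{-j})$ and $\|B_{w_j}\xi(r)\|=\OO(1)$. So the absolute moments of $\lambda_r$ of orders $0,\dots,d$ are bounded uniformly in $r$, and that of order $D$ is $\OO(r^{-qm})$.

A monomial has nonzero average over $\mathcal S$ only if, within each block, its exponents all have the same parity. In degree less than $D$, hence at most $d+1$, this leaves two kinds of monomials: the $\pi_\ell$, and the \emph{even} monomials, in which every exponent is even. The latter have degree at most $d$ and involve at most $d/2\le d-1$ variables.

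Let $\mathcal B\subset\mathcal W$ be the set of vectors with entries in $\{-d,\dots,d\}$, of which at most $d-1$ are nonzero. Every $\pi_\ell$ vanishes on all multiples of these vectors. The even monomials of degree at most $d$, including $1$, are linearly independent on $\mathcal B$. Indeed, a combination that vanishes on $\mathcal B$ vanishes on every coordinate subspace of dimension $d-1$, so all its coefficients are zero. Hence there is a signed measure $\lambda'_r$ on $\mathcal B$, bounded uniformly in $r$, that gives these monomials the same integrals as $\lambda_r$. By averaging, we take $\lambda'_r$ invariant under all sign changes. For a small constant $\kappa>0$ the measure $\mathrm{Unif}(\mathcal B)-\kappa\lambda'_r$ is nonnegative for all $r$, and
\[
\Lambda_r=\kappa\lambda_r+\big(\mathrm{Unif}(\mathcal B)-\kappa\lambda'_r\big)
\]
is a probability measure. The integral $\int\pi_\ell\,d\Lambda_r$ is $\kappa$ times the left side of equation $\ell$ at \eqref{eq:sol}. The integral of every other monomial of degree less than $D$ does not depend on $r$.

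\smallskip
\textit{3) The channel.} We introduce \emph{labels} $i$, each with a linear map $A_i:\R^{q+2}\to\mathcal W$:
\begin{itemize}
\item a label $(\omega,\varsigma)$ for each weight $\omega$ and each $\varsigma\in\mathcal S$, with $A_i=\varsigma B_\omega$;
\item a label for each $b\in\mathcal B$, with $A_i\xi=t_0b$;
\item two \emph{markers} $i_1$ and $i_2$, with $A_i=0$.
\end{itemize}
If there are $M$ labels, identify them with $I=\{2,4,\dots,2^M\}\subset\Z_n$, where $n=2^{M+1}$. The nonzero differences of elements of $I$ are distinct, so
\begin{equation}\label{eq:sidon}
|I\cap(I+h)|\le1\qquad\text{for all }h\ne0.
\end{equation}
Sets with this property serve as supports of sparse signals in~\cite{GR}. Here the set goes into the projection.

A signal is a list $\tx=(\tx_j)_{j\in\Z_n}$ of blocks $\tx_j\in\R^{q+2}$, and $g\in\Z_n$ acts by $(g\tx)_j=\tx_{j-g}$. Writing $t_0(\cdot)$ for the $t_0$ coordinate of a block, we define
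\[
P\tx=(\tau_1,\tau_2,y,z):=\Big(t_0(\tx_{i_1}),\ t_0(\tx_{i_2}),\ \sum_{i\in I}A_i\tx_i,\ (\tx_j)_{j\notin I}\Big).
\]
This map is surjective, because $\mathcal B$ spans $\mathcal W$.

Let $x^r$ have block $\xi(r)$ at position $0$ and zeros elsewhere. Let $\theta^r$ give mass $\frac13$ to each marker, and spread the remaining third over the other labels with the weights that appear in $\Lambda_r$. Under $(x^r,\theta^r)$, the noiseless output is $(1,0,0,0)$, or $(0,1,0,0)$, or $(0,0,y,0)$ with $y\sim\Lambda_r$, each with probability $\frac13$.

The true pair is $(x,\theta)=(x^1,\theta^1)$. For $r\le\frac12$, the pair $(x^r,\theta^r)$ lies in $\A_{1/2}$, its outputs have norm $\OO(r^{-q})$, and
\begin{equation}\label{eq:alt}
\Delta^k=0\ \ (k<D,\ k\ne d),\qquad\|\Delta^d\|\asymp r^p,\qquad\|\Delta^D\|=\OO(r^{-qm}).
\end{equation}

\smallskip
\textit{4) No other pair does better.} For an arbitrary pair $(\tx,\tth)$ put $u=\sum_{k\le d}\|\Delta^k\|$. Below, $(\tau_1,\tau_2,y,z)$ denotes the random vector $P\tilde G\tx$, and $\tau_l(g)$ is the value of $\tau_l$ when $\tilde G=g$. Note that $\E\|z\|^2=\OO(u)$.

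\begin{lem}\label{lem:spike}
If $u$ is small enough, then after shifting $\tx$ and relabeling $\tth$ accordingly, we have $\tx_j=\OO(u)$ for all $j\ne0$, and $t_0(\tx_0)=1+\OO(u)$.
\end{lem}

\begin{proof}
We first show that two shifts have probability at least some constant $c$. Otherwise there is a sequence with $u\to0$ and $\tth(g_*)\to1$ for a fixed $g_*$. The second moments are bounded, so by Cauchy--Schwarz the other shifts contribute $o(1)$ to $\E\tau_l$. Hence $\tau_l(g_*)\to\frac13$ for $l=1,2$. But $\E[\tau_1\tau_2]\to0$. So along a subsequence, $\tth(g)|\tau_1(g)\tau_2(g)|$ is bounded below for a fixed $g\ne g_*$. Both numbers $\tth(g)\tau_l(g)^2$ are bounded above, and therefore both are bounded below. As $\tth(g)\to0$, both blocks $\tx_{i_l-g}$ tend to infinity in norm. They cannot appear in $z$ under the shift $g_*$, so $i_l-g+g_*\in I$ for $l=1,2$. This contradicts \eqref{eq:sidon}.

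By \eqref{eq:sidon} again, all blocks but at most one appear in $z$ under one of the two likely shifts. Move the exceptional block, if there is one, to position $0$. Then $\gamma:=\max_{j\ne0}\|\tx_j\|=\OO(\sqrt u)$. Write $t_0=t_0(\tx_0)$. We have $\tau_l(i_l)=t_0$, and $|\tau_l(g)|\le\gamma$ for $g\ne i_l$. The first two moments of $\tau_l$ show that $\tth(i_l)t_0$ and $\tth(i_l)t_0^2$ both equal $\frac13+\OO(u+\gamma)$. Therefore
\begin{equation}\label{eq:unit}
t_0=1+\OO(u+\gamma),\qquad\tth(i_l)=\tfrac13+\OO(u+\gamma).
\end{equation}

Given $j\ne0$, use \eqref{eq:sidon} to choose $l$ with $j+i_l\notin I$. The true value of $\E[\tau_lz_{j+i_l}]$ is zero, so
\[
\OO(u)=\E[\tau_lz_{j+i_l}]=\tth(i_l)\,t_0\,\tx_j+\OO(\gamma\,\E\|z\|).
\]
The last term is $\OO(u)$. Hence $\gamma=\OO(u)$, and \eqref{eq:unit} completes the proof.
\end{proof}

\begin{lem}\label{lem:dich}
If $u$ is small enough, then one of the following holds:
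\begin{enumerate}
\item[(i)] $\dist(\tx)=\OO(u)$;
\item[(ii)] $p\ge1$, $u>0$ and $\|\Delta^D\|\ge c\,u^{-qm/p}$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:spike}, write $\xi=(r,t_0,\dots,t_q)$ for $\tx_0$, and set $A_g=0$ for $g\notin I$. Then $y=A_{\tilde G}\xi+\OO(u)$. One of $d-1$ and $d$ is even, and the moments of these orders are bounded, so $\E\|y\|^{d-1}=\OO(1)$. It follows that
\[
\E[\pi_\ell(A_{\tilde G}\xi)]=\E[\pi_\ell(y)]+\OO(u).
\]
Only the labels $(\omega,\varsigma)$ contribute to the left side. Give the weight $\omega$ the value $\frac3\kappa\sum_\varsigma\tth(\omega,\varsigma)$. These weights are bounded, and together with $\xi$ they satisfy \eqref{eq:E1}--\eqref{eq:E4} up to errors $\OO(u)$.

Since $t_0=1+\OO(u)$, equation \eqref{eq:E1} gives $v_0=1+\OO(u)$. One coordinate of $B_{v_0}\xi$ is $\pm r$, so the bound on $\E\|y\|^{d-1}$ gives $r=\OO(1)$. Now \eqref{eq:E3} gives $w_j=r^j+\OO(u)$, and \eqref{eq:E4} gives
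\[
r^p(1-r)=\OO(u).
\]
By \eqref{eq:E1} every $t_j$ is nonzero, and dividing \eqref{eq:E2} by \eqref{eq:E1} gives
\[
t_{j-1}/t_j=r+\OO(u),\qquad1\le j\le q.
\]

If $p=0$ or $|r|\ge\frac12$, then $r$ and all the $t_j$ equal $1+\OO(u)$, and (i) holds. Otherwise $r=\OO(u^{1/p})$, so $0<|t_{j-1}/t_j|\le Cu^{1/p}$. Hence $u>0$ and $|t_q|\ge cu^{-q/p}$. By \eqref{eq:E1},
\[
\E\|y\|^D\ge c\,v_q|t_q|^D\ge c'|t_q|^m\ge c''u^{-qm/p}.
\]
For small $u$ this exceeds twice the true value of $\E\|y\|^D$, and (ii) follows.
\end{proof}

\textit{5) The cutoff and the exponent.} Lemma~\ref{lem:dich} with $u=0$ shows that $\bar d\le d$, and \eqref{eq:alt} with $r=\frac12$ shows that $\bar d\ge d$.

Fix a small $\epsilon$. If $p=0$, then $u$ is bounded below on $\A_\epsilon$, and so $\rho=2d$. If $p\ge1$, put $r_\sigma=\sigma^{-m/(p+qm)}$, so that
\[
\sigma^{-d}r_\sigma^{\,p}=\sigma^{-D}r_\sigma^{-qm}.
\]
Since $r_\sigma^{-q}=o(\sigma)$, the pair $(x^{r_\sigma},\theta^{r_\sigma})$ is admissible for large $\sigma$. By \eqref{eq:alt}, $\Psi_\epsilon(\sigma)=\OO(\sigma^{-d}r_\sigma^{\,p})$.

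Conversely, consider any pair in $\A_\epsilon$. If $u\ge r_\sigma^{\,p}$, then $\Gamma_\sigma\ge\sigma^{-d}r_\sigma^{\,p}$. If $u<r_\sigma^{\,p}$ and $\sigma$ is large, then case (ii) of Lemma~\ref{lem:dich} applies, and $\Gamma_\sigma\ge c\,\sigma^{-D}r_\sigma^{-qm}$. Thus $\Psi_\epsilon(\sigma)\asymp\sigma^{-d}r_\sigma^{\,p}$, which gives \eqref{eq:target}. This proves Theorem~\ref{thm:all}.\hfill$\square$

\end{document}
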